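# Stability of Cloud K-SVD: A Short Proof and Two Necessary Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cloud K-SVD is an algorithm of Raja and Bajwa with which networked sites learn a common dictionary without pooling their data. Its main theorem states that prescribed numbers of power method and consensus iterations keep every site close to centralized K-SVD. This paper gives a short, self-contained proof that follows a single sign-invariant error measure through the algorithm. The theorem as printed is false for two reasons: a small lasso coefficient can vanish at a site, and the stated $\ell_2$ mixing time does not control consensus. We give a counterexample for each. With these two points corrected, we prove the theorem with its original conclusion and iteration counts, and also with fewer power method iterations.

**Index Terms**—Consensus averaging, dictionary learning, K-SVD, lasso, perturbation analysis.

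## I. Introduction

Dictionary learning seeks a collection of atoms in which every data sample has a sparse approximation. The K-SVD algorithm [2] alternates between computing sparse codes and replacing each atom by the dominant singular vector of an error matrix. When the samples are spread over a network, the codes can still be computed locally, but the singular vectors require communication. Cloud K-SVD [1] approximates them by a power method built on consensus averaging.

Each approximation changes the input of all later steps. The main theorem of Raja and Bajwa [1, Theorem 1] bounds the accumulated effect. Our interest is in a simple proof of that theorem.

### A. Our Contributions

Our first contribution is a proof consisting of three direct estimates and one induction. The estimates concern the power method, an atom update, and a sparse coding step. They use only elementary linear algebra and the optimality conditions of the lasso. The proof in [1] uses two auxiliary theorems, seven lemmas, three imported propositions, and a nested induction.

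Our second contribution is to show that the printed statement cannot be proved literally. It needs two corrections, both of which supply facts that the original proof relies on.

1. Small nonzero lasso coefficients of K-SVD must remain nonzero in cloud K-SVD. This is property P4 below. For a given K-SVD run, it holds automatically at every sufficiently small target error.
2. The mixing time must be measured in $\ell_1$ instead of $\ell_2$. Alternatively, the constant hidden in the bound on consensus iterations must be allowed to depend on the network.

We show that the theorem fails if either correction is omitted. Nothing else in it is weakened.

### B. Relationship to Previous Work

We know of no proof of the theorem other than that of Raja and Bajwa. Their treatment of sparse coding rests on a stability theorem of Mehta and Gray [3, Theorem 1], which has a long proof and assumes samples in the unit ball. That theorem keeps inactive coefficients inactive, but [1, Proposition 2] quotes it as giving equality of supports. Mehta and Gray obtain equality only under a lower bound on the active coefficients [3, Theorem 2]. This is the origin of the first correction. Our proof uses neither of their theorems.

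The individual tools used here are classical. Solving the lasso on a fixed support and then checking the other coordinates is the primal–dual witness method [4], [5]. Arguments of this kind are applied to perturbed dictionaries in [3, Theorem 2] and [6]. Our singular vector estimate is Wedin's bound [7] in the form of [8, Theorem 4], and we include its short proof. Comparing distributed and exact power iterates is the approach of [9] and [1]. Finer analyses of inexact power methods appear in [10], [11], but these do not treat dictionary learning.

The simplification comes mainly from the quantity we track. The analysis in [1] follows reduced error matrices, whose column sets change from atom to atom. We follow the rank-one terms of the factorization. They are defined on all columns, do not depend on the signs of atoms, and change one at a time.

### C. Notation and Paper Organization

We write $\|\cdot\|$ for the Euclidean and operator norms, $x(j)$ for the $j$th entry of $x$, and $D_I$ for the columns of $D$ indexed by $I$. For unit vectors $a,b$, let
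$$\operatorname{dist}(a,b)=\|aa^{\mathsf T}-bb^{\mathsf T}\|=\|b-aa^{\mathsf T}b\|.$$
This is the sine of the angle between their lines. It obeys the triangle inequality, and
$$\operatorname{dist}(a,b)\le\min_\pm\|a\pm b\|\le\sqrt2\operatorname{dist}(a,b).$$

Section II describes the algorithms. Section III states the main result and the estimates behind it. Section IV gives the counterexamples, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

Site $i\in\{1,\dots,N\}$ holds data $Y_i\in\mathbb R^{n\times S_i}$, and $S_{\max}=\max_iS_i$. Dictionaries have $K$ unit-norm atoms, and the sparsity level is $T_0$. As in [1], $1\le T_0<n<K$, so $K\ge3$.

At any moment, K-SVD holds atoms $d_k$ and coefficient rows $x_{i,k}\in\mathbb R^{1\times S_i}$. Cloud K-SVD holds atoms $\hat d_{i,k}$ and rows $\hat x_{i,k}$ at site $i$. Both start from the same dictionary $D^{(0)}$ and zero rows. Each iteration $t=1,\dots,T_d$ consists of one coding step followed by $K$ atom steps.

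**Coding step.** Each sample $y$ receives a code that solves
$$\min_{x\in\mathbb R^K}\ \tfrac12\|y-Dx\|^2+\tau^{(t)}\|x\|_1. \tag{1}$$
In K-SVD, $D$ is the current dictionary $D^{(t-1)}$. In cloud K-SVD, it is the site's own dictionary. The common parameter $\tau^{(t)}>0$ is such that the K-SVD codes have at most $T_0$ nonzero entries. The codes at a site form the columns of its coefficient matrix.

**Atom step $k$.** K-SVD forms
$$E_{i,k}=Y_i-\sum_{j\ne k}d_jx_{i,j}$$
from its current atoms and rows. It keeps the columns in $\operatorname{supp}(x_{i,k})$ to obtain $E_{i,k,R}$. The new $d_k$ is a dominant left singular vector of $E_{k,R}=[E_{1,k,R}\ \cdots\ E_{N,k,R}]$. The new row $x_{i,k}$ equals $d_k^{\mathsf T}E_{i,k,R}$ on the kept columns and zero elsewhere.

Cloud K-SVD does the same with its own atoms and rows, except that it finds the new atoms by a distributed power method. Let $\hat M_i=\hat E_{i,k,R}\hat E_{i,k,R}^{\mathsf T}$, and let $W$ be the doubly stochastic consensus matrix. From a common unit vector $q^{init}$, the sites repeat the following update $T_p$ times:
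$$v_i=\sum_jN[W^{T_c}]_{ij}\hat M_j\hat q_j,\qquad \hat q_i\leftarrow v_i/\|v_i\|. \tag{2}$$
Here $T_c$ is the number of consensus iterations. If $v_i=0$, any unit vector may be used. The scaling of $v_i$ in [1] is different, but it cancels on normalization. Finally, $\hat d_{i,k}=\pm\hat q_i$. Our analysis allows any rule for choosing the signs.

## III. Analysis of Cloud K-SVD

### A. Preliminaries

Let $\tau_{\min}=\min_t\tau^{(t)}$. The following properties of the K-SVD run are the hypotheses of [1].

**[P1]** There is $C_1>0$ such that, in every iteration, every sample $y$ and its code $x$ satisfy
$$|\langle d_j^{(t-1)},\,y-D^{(t-1)}x\rangle|<\tau^{(t)}-C_1\quad\text{for all }j\notin\operatorname{supp}(x).$$

**[P2]** Every $T_0$-column submatrix of every $D^{(t-1)}$ has smallest singular value at least $\sqrt{C_2'}>C_1^2\tau_{\min}/44$. Put $C_2=(\sqrt{C_2'}-C_1^2\tau_{\min}/44)^2$. Since atoms have unit norm, $C_2\le1$.

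**[P3]** In every atom step, the two largest eigenvalues of $E_{k,R}E_{k,R}^{\mathsf T}$ satisfy $\lambda_1>0$ and $\lambda_2/\lambda_1\le C_3'<1$. Put $C_3=\max\{1,[(1-C_3')\min_{t,k}\lambda_1]^{-1}\}$, so that $\lambda_1-\lambda_2\ge1/C_3$.

In [1], P1 is printed with $d_j^{(t)}$ but applied with $d_j^{(t-1)}$, as above. Our counterexamples satisfy both versions.

We also keep the parameters of [1]. In an atom step, let $\hat M=\sum_i\hat M_i$ have leading eigenvalues $\hat\lambda_1\ge\hat\lambda_2$ and dominant unit eigenvector $\hat u$. Let $\hat\theta$ be the angle between the lines of $\hat u$ and $q^{init}$. Let $q^{(s)}$ be the exact power iterates of $\hat M$ from $q^{init}$. With maxima taken over the whole run, define
$$\alpha=\max\sum_i\|\hat M_i\|,\quad \beta=\max\frac1{\|\hat Mq^{(s)}\|},\quad \nu=\max\frac{\hat\lambda_2}{\hat\lambda_1},\quad \mu=\max\{1,\max\tan\hat\theta\},$$
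$$C_4=\max\{1,\max\|E_{i,k}\|\},\qquad \zeta=K\sqrt{2S_{\max}}\Big(\frac{6\sqrt{KT_0}}{\tau_{\min}C_2}+\eta_{\tau,\max}\Big).$$
Here $\eta_{\tau,\max}\ge0$ is the largest $\ell_1$ radius in the constrained form of (1). We abbreviate
$$L=8C_3C_4^2N+5,\qquad Z=10KT_0\sqrt{S_{\max}}/C_2.$$

We now state the two corrections. The first involves the target error $\delta_d$.

**[P4]** In iterations $t\ge2$, if a K-SVD lasso coefficient satisfies $0<|x(j)|<\delta_d$, then the corresponding cloud K-SVD lasso coefficient is nonzero.

The second is to use the standard mixing time, assumed finite:
$$T_{mix}=\min\Big\{t\ge1:\ \max_i\sum_j\big|[W^t]_{ij}-\tfrac1N\big|\le\tfrac12\Big\}. \tag{3}$$
The definition in [1] measures the same rows in the $\ell_2$ norm.

### B. Main Result

**Theorem 1 (Stability of Cloud K-SVD).** *Assume P1–P4, and assume $\langle\hat u,q^{init}\rangle\ne0$ in every atom step. Let*
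$$0<\epsilon<\Big(\frac{1-\nu}4\Big)^{1/3},\qquad 0<\delta_d<\min\Big\{\frac1{\sqrt2},\frac{C_1^2\tau_{\min}}{44\sqrt{2K}}\Big\}. \tag{4}$$
*Suppose that*
$$T_p\ge\frac{2(T_dK-2)\log L+(T_d-1)\log(1+\zeta)+\log(8C_3C_4\mu N\sqrt n/\delta_d)}{\log[(\nu+4\epsilon^3)^{-1}]}, \tag{5}$$
$$T_c\ge7\,T_pT_{mix}\log_2(2\alpha\beta/\epsilon). \tag{6}$$
*Then the final atoms satisfy*
$$\max_{i,k}\big\|\hat d_{i,k}\hat d_{i,k}^{\mathsf T}-d_kd_k^{\mathsf T}\big\|\le\delta_d.$$
*The same conclusion holds if (5) is replaced by the weaker condition*
$$\mu(\nu+4\epsilon^3)^{T_p}\,L^{T_dK-1}Z^{T_d-1}\le\delta_d. \tag{7}$$

The conclusion, the range of $\delta_d$, and condition (5) are those of [1]. Condition (6) is the first term of the consensus requirement in [1], with an explicit constant. We do not need its nonnegative second term, nor the additional upper bound on $\epsilon$ imposed there. Condition (7) roughly halves the coefficient of $\log L$.

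Property P4 can be exchanged for a quantity determined by K-SVD alone. Let $x_{\min}>0$ be the smallest magnitude of a nonzero K-SVD lasso coefficient in iterations $t\ge2$, with $x_{\min}=\infty$ if $T_d=1$. Then P4 is vacuous for $\delta_d\le x_{\min}$. Applying Theorem 1 with target $\min\{\delta_d,x_{\min}\}$ gives the following.

**Corollary 1.** *Theorem 1 holds without P4 whenever $\delta_d\le x_{\min}$. For larger $\delta_d$, it holds without P4 if $\delta_d$ is replaced by $x_{\min}$ in (5) or (7).*

### C. Roadmap to Theorem 1

The first estimate bounds the new error introduced in an atom step.

**Theorem 2 (Error of the Distributed Power Method).** *In any atom step with $\hat\lambda_1>0$ and $\hat\theta<\pi/2$, the outputs of (2) satisfy*
$$\operatorname{dist}(\hat q_i,\hat u)\le\tan\hat\theta\,\Big(\frac{\hat\lambda_2}{\hat\lambda_1}\Big)^{T_p}+\frac{2N}{\cos\hat\theta}\Big(\frac{2\alpha}{\hat\lambda_1}\Big)^{T_p}2^{-\lfloor T_c/T_{mix}\rfloor}.$$

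The other two estimates bound the growth of existing errors. Call the two runs **$\Delta$-close** at a given moment if, for every site $i$,
$$\max_k\operatorname{dist}(\hat d_{i,k},d_k)\le\Delta\quad\text{and}\quad\sum_{k=1}^K\|\hat d_{i,k}\hat x_{i,k}-d_kx_{i,k}\|\le C_4\Delta. \tag{8}$$

**Theorem 3 (Perturbation in One Step).** *Assume P1–P3, let $\delta_d$ satisfy (4), and suppose the runs are $\Delta$-close before a step.*

*(a) In an atom step, suppose both runs keep the same columns and $\operatorname{dist}(\hat q_i,\hat u)\le\xi$ for all $i$. Then the runs are $((L-1)\Delta+\xi)$-close afterward.*

*(b) In a coding step, suppose $LZ\Delta\le\delta_d$. Then the runs are $Z\Delta$-close afterward. Moreover, each cloud code $\hat x$ is unique, and it is related to the K-SVD code $x$ by $\operatorname{supp}(\hat x)\subseteq\operatorname{supp}(x)$ and $\|\hat x-x\|<\delta_d$.*

The first atom step thus creates an error $\xi$. Each later atom step multiplies the bound by at most $L$, and each later coding step multiplies it by $Z$. The product is the left side of (7). Theorems 2, 3, and 1 are proved in Appendices A, B, and C.

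*Remark 1.* A change to the algorithm also removes P4. Let a site keep, for atom $k$, the samples whose lasso residual has absolute correlation at least $\tau^{(t)}-C_1/2$ with that atom at the coding step. By P1 and inequality (12) below, these are exactly the samples that K-SVD keeps. The cloud row vanishes on all other samples, so the proof applies unchanged.

## IV. Counterexamples

Both examples have $n=2$, $K=3$, $T_0=1$, and $N=4$. Write $c(\phi)=(\cos\phi,\sin\phi)^{\mathsf T}$ and $\psi=0.1$. Take
$$D^{(0)}=[\,c(0)\ \ c(\pi/3)\ \ c(2\pi/3)\,],\qquad q^{init}=c(\psi),\qquad \tau^{(t)}=\tau\in[\cos(3\psi/2),\cos\psi).$$
Every site holds the samples $c(\pi/3)$ and $c(2\pi/3)$. Sites 1 and 2 also hold $c(\psi)$, while sites 3 and 4 also hold $c(-\psi)$. Let $J_m$ be the $m\times m$ matrix with all entries $1/m$, and take
$$W=(1-p)\operatorname{diag}\{J_2,J_2\}+pJ_4,\qquad 0<p\le1.$$

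In every coding step below, distinct atoms have absolute inner product less than $0.6$. If a sample has $|\langle y,d_k\rangle|>\tau$, its code is supported on $\{k\}$. Indeed, soft thresholding that coordinate leaves the residual $\pm\tau d_k+y_\perp$ with $\|y_\perp\|<0.15$. Its absolute correlation with any other atom is below $0.6\tau+0.15<\tau-0.2$. If no atom has $|\langle y,d_k\rangle|>\tau$, the code is zero.

Each reduced error matrix therefore consists of the samples that use the atom in question. For the first atom, K-SVD has $E_{1,R}E_{1,R}^{\mathsf T}=4\operatorname{diag}\{\cos^2\psi,\sin^2\psi\}$. The other two atoms are used only by their own copies. Hence K-SVD leaves $D^{(0)}$ fixed up to signs.

Properties P1–P3 hold with $C_1=0.2$, $C_2'=1$, and $C_3=1$. Both examples also have $C_4\le\sqrt3$, $\eta_{\tau,\max}\le1$, $\nu=\tan^2\psi$, and $\mu\le3$. The target $\delta_d=10^{-4}$ is admissible. Consequently, there is an absolute constant $T^*$ such that (5) holds for all $T_p\ge T^*$ and all $\epsilon\le0.1$.

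### A. Failure Without P4

Let $T_d=2$ and $p=1$, so that consensus is exact for every $T_c\ge1$. Fix any $T_p\ge T^*$. After one iteration, the last two cloud atoms are exact. The first is $\pm c(\theta)$, where
$$\tan\theta=(\tan\psi)^{2T_p+1},\qquad0<\theta<\psi.$$
This angle does not depend on $\tau$, so we may choose $\tau=\cos(\psi+\theta/2)$.

In the second iteration, the sample $c(-\psi)$ has correlation $\cos(\psi+\theta)<\tau$ with $c(\theta)$, and its cloud code is zero. The sample $c(\psi)$ remains active. The first cloud atom therefore becomes $\pm c(\psi)$. Its distance from the K-SVD atom is $\sin\psi>0.09>\delta_d$, however large $T_c$ is. This contradicts [1, Theorem 1] under either definition of the mixing time.

Here $x_{\min}=\cos\psi-\tau=\Theta(\nu^{T_p})$. Failure thus occurs with
$$T_p=\frac{\log(1/x_{\min})}{\log(1/\nu)}-O(1),$$
so the logarithmic dependence on $x_{\min}$ in Corollary 1 is necessary.

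### B. Failure With the $\ell_2$ Mixing Time

Let $T_d=1$, so that P4 is vacuous, and let $\tau=\cos(3\psi/2)$. Each row of $W-J_4$ has $\ell_2$ norm $(1-p)/2$. The mixing time of [1] is therefore $1$ for every $p$. The matrices $\hat M_i$ depend on neither $p$ nor $T_c$. Whatever absolute constant is used in the consensus requirement of [1], we can thus fix $T_p$, $\epsilon$, and $T_c$ that meet all its requirements for every $p$.

At $p=0$, all vectors $v_i$ in (2) are nonzero, and site 1 returns $\pm c(\psi)$ as its first atom. By continuity, its error tends to $\sin\psi>\delta_d$ as $p\downarrow0$. The conclusion therefore fails for small $p>0$.

## V. Conclusion

The stability of cloud K-SVD follows from one-step bounds on its atoms and rank-one terms, provided both algorithms keep the same samples for each atom. The iteration counts of Raja and Bajwa suffice once vanishing coefficients are excluded and the standard mixing time is used. The examples show that neither correction can be omitted.

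## Appendix A: Proof of Theorem 2

Let $J$ be the $N\times N$ matrix with all entries $1/N$, and let $m=\lfloor T_c/T_{mix}\rfloor$. For $m\ge1$, the identities $WJ=JW=J^2=J$ give
$$W^{T_c}-J=W^{T_c-mT_{mix}}(W^{T_{mix}}-J)^m.$$
The maximum absolute row sum is submultiplicative, so (3) yields
$$|N[W^{T_c}]_{ij}-1|\le w:=N2^{-m}.$$
This bound is trivial for $m=0$.

Let $f_s=\max_i\|\hat q_i^{(s)}-q^{(s)}\|$ be the deviation after $s$ updates, so $f_0=0$. In the next update,
$$v_i-\hat Mq^{(s)}=\sum_j(N[W^{T_c}]_{ij}-1)\hat M_j\hat q_j^{(s)}+\sum_j\hat M_j(\hat q_j^{(s)}-q^{(s)}),$$
which has norm at most $\alpha(w+f_s)$. The inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$ gives
$$f_{s+1}\le b_s(f_s+w),\qquad b_s:=2\alpha/\|\hat Mq^{(s)}\|\ge2.$$
This also holds if some $v_i=0$, since the right side is then at least $2$. Hence $f_{s+1}+2w\le b_s(f_s+2w)$. The normalizing factors telescope:
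$$f_{T_p}\le2w\prod_{s<T_p}b_s=\frac{2w(2\alpha)^{T_p}}{\|\hat M^{T_p}q^{init}\|}\le\frac{2w}{\cos\hat\theta}\Big(\frac{2\alpha}{\hat\lambda_1}\Big)^{T_p}.$$
Expanding $q^{init}$ in an eigenbasis of $\hat M$ gives $\operatorname{dist}(q^{(T_p)},\hat u)\le\tan\hat\theta\,(\hat\lambda_2/\hat\lambda_1)^{T_p}$. Adding the two bounds proves the theorem. ∎

## Appendix B: Proof of Theorem 3

We first observe that $C_4$ already bounds the relevant lasso quantities.

**Lemma 1.** *Every K-SVD lasso code $x$ and its residual $r=y-Dx$ satisfy $\|r\|\le C_4$ and $\|x\|_\infty\le2C_4$. Under P3, also $\tau_{\min}\le C_4$.*

*Proof.* Let $r_k$ be the sample's residual just before atom step $k$, so $r_1=r$. The sample's column in $E_{i,k}$ is $z_k=r_k+d_k^{(t-1)}x(k)$, and $\|z_k\|\le C_4$.

We have $\|r_1\|\le\|z_1\|$, since otherwise setting $x(1)=0$ would lower (1). Also, $r_{k+1}$ is either $z_k$ or an orthogonal projection of it. Thus $\|r_k\|\le C_4$ for all $k$, and $|x(k)|=\|z_k-r_k\|\le2C_4$.

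By P3, some code has an entry $x(j)\ne0$. Lasso optimality then gives $\tau^{(t)}=|\langle d_j^{(t-1)},r\rangle|\le C_4$. ∎

*Proof of Theorem 3(a).* Write $E=E_{k,R}$ and $\hat E=E+B$, with site blocks $E_i$ and $\hat E_i=E_i+B_i$. Both runs keep the same columns, so (8) gives $\|B_i\|\le C_4\Delta$. Hence
$$\|E\|\le\sqrt NC_4,\qquad\|B\|\le\sqrt NC_4\Delta.$$

Let $(\sigma_1,u,v)$ and $(\hat\sigma_1,\hat u,\hat v)$ be dominant singular triples of $E$ and $\hat E$. Put $\sigma_2=\sqrt{\lambda_2}$ and $a=\max\{\operatorname{dist}(u,\hat u),\operatorname{dist}(v,\hat v)\}\le1$. Project $\hat\sigma_1\hat u=E\hat v+B\hat v$ onto $u^\perp$, and project $\hat\sigma_1\hat v=E^{\mathsf T}\hat u+B^{\mathsf T}\hat u$ onto $v^\perp$. This gives $\hat\sigma_1a\le\sigma_2a+\|B\|$.

Since $\hat\sigma_1\ge\sigma_1-\|B\|$, we obtain $(\sigma_1-\sigma_2)a\le2\|B\|$. Multiplying by $\sigma_1+\sigma_2\le2\|E\|$ and using P3,
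$$a\le4C_3\|E\|\|B\|\le4C_3C_4^2N\Delta.$$

The new atoms $u$ and $\pm\hat q_i$ are within distance $a+\xi$. The new rank-one terms vanish off the kept columns. On those columns they differ by
$$\|\hat q_i\hat q_i^{\mathsf T}\hat E_i-uu^{\mathsf T}E_i\|\le\|B_i\|+\operatorname{dist}(\hat q_i,u)\|E_i\|\le C_4(\Delta+a+\xi).$$
All other terms in (8) are unchanged. The runs are therefore $(2\Delta+a+\xi)$-close, and $2\Delta+a\le(L-1)\Delta$. ∎

*Proof of Theorem 3(b).* Put $\kappa=5T_0C_4/C_2$, so that $C_4Z=2\kappa K\sqrt{S_{\max}}$. By (4) and Lemma 1, $\delta_d\le\sqrt{\delta_d}\le C_1\sqrt{\tau_{\min}}\le C_1C_4$. Since $LZ\Delta\le\delta_d$ and $L\ge8C_4^2$,
$$2\kappa\Delta\le C_4Z\Delta\le\frac{\delta_d}{8C_4}\le\frac18\min\{\delta_d,C_1\}. \tag{9}$$

Fix a sample $y$ with K-SVD code $x$, support $I$, and residual $r=y-Dx$. Let $\hat D$ be the dictionary at its site, and write $\tau=\tau^{(t)}$. Negating an atom only negates its lasso coefficient, which affects neither supports nor (8). We therefore align the signs of the atoms, and we understand $\hat x-x$ in this alignment. The columns of $G=\hat D-D$ then have norm at most $\rho=\sqrt2\Delta$.

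Since $\Delta\le\delta_d$, we have $\|G\|\le\sqrt{2K}\delta_d<C_1^2\tau_{\min}/44$. By P2,
$$\|\hat Dh\|\ge\sqrt{C_2}\,\|h\|\quad\text{for all }h\text{ supported in }I. \tag{10}$$

Let $\hat x$ minimize the lasso objective for $\hat D$ among vectors supported in $I$. Put $h=\hat x-x$ and $\hat r=y-\hat D\hat x$, so that $\hat r-r=-\hat Dh-Gx$. On the coordinates in $I$, the vectors $D^{\mathsf T}r$ and $\hat D^{\mathsf T}\hat r$ are subgradients of $\tau\|\cdot\|_1$ at $x$ and $\hat x$. Monotonicity of subgradients gives
$$0\le\langle\hat D^{\mathsf T}\hat r-D^{\mathsf T}r,h\rangle=-\|\hat Dh\|^2-\langle Gx,\hat Dh\rangle+\langle r,Gh\rangle.$$
Lemma 1 gives $\|r\|\le C_4$ and $\|Gx\|\le2T_0C_4\rho$. By (10), $\|Gh\|\le\rho\sqrt{T_0/C_2}\,\|\hat Dh\|$. It follows that
$$\|\hat Dh\|\le C_4\rho\big(2T_0+\sqrt{T_0/C_2}\big)\le\sqrt{C_2}\,\kappa\Delta,\qquad\|h\|\le\kappa\Delta. \tag{11}$$
For every $j$, therefore,
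$$|\langle\hat d_j,\hat r\rangle-\langle d_j,r\rangle|\le\|\hat Dh\|+\|Gx\|+\rho\|r\|\le2\kappa\Delta\le C_1/8. \tag{12}$$

By P1, $|\langle\hat d_j,\hat r\rangle|<\tau$ for $j\notin I$. Thus $\hat x$ satisfies the optimality conditions of the unrestricted lasso. All lasso solutions have the same residual, by strict convexity of the squared norm, so they all vanish outside $I$. By (10), they all equal $\hat x$. Also, $\|h\|<\delta_d$ by (9) and (11).

Finally, for each $k$,
$$\|\hat d_k\hat x(k)-d_kx(k)\|\le\|h\|+2C_4\rho\le2\kappa\Delta.$$
Each of the $K$ matrices in (8) has at most $S_{\max}$ such columns. Their norms thus sum to at most $2\kappa\Delta K\sqrt{S_{\max}}=C_4Z\Delta$. The atoms have not changed and $Z\ge1$, so the runs are $Z\Delta$-close. ∎

## Appendix C: Proof of Theorem 1

Put $\xi=\mu(\nu+4\epsilon^3)^{T_p}$.

*Condition (5) implies (7).* Since $K\ge T_0$ and $\tau_{\min}\le C_4$,
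$$\zeta\ge\frac{8KT_0\sqrt{S_{\max}}}{C_4C_2}\ge\frac ZL.$$
Since $K\ge3$, we also have $T_dK+T_d-2\le2(T_dK-2)$. Hence
$$\xi L^{T_dK-1}Z^{T_d-1}\le\xi L^{2(T_dK-2)}(1+\zeta)^{T_d-1}\le\delta_d,$$
where the last inequality follows from (5). From now on we use (7) in place of (5).

*Every power method has error at most $\xi$.* In each atom step, $1\le\alpha/\hat\lambda_1\le\alpha\beta$ and $1/\cos\hat\theta\le\sqrt2\mu$. Condition (6) gives $\lfloor T_c/T_{mix}\rfloor\ge6T_p\log_2(2\alpha\beta/\epsilon)$. Condition (7) gives $3N\epsilon^{3T_p}\le L\xi\le1$. Theorem 2 now yields
$$\operatorname{dist}(\hat q_i,\hat u)\le\mu\nu^{T_p}+3N\mu\epsilon^{6T_p}\le\mu(\nu^{T_p}+\epsilon^{3T_p})\le\xi.$$

*Induction.* We show that the runs are $\Delta_t$-close after iteration $t$, where
$$\Delta_t=\xi L^{tK-1}Z^{t-1}.$$

By Theorem 3(b) with $\Delta=0$, the runs are $0$-close after the first coding step, so their supports agree. By Theorem 3(a), they are $\xi$-close after the first atom step. Once $\Delta\ge\xi$, we have $(L-1)\Delta+\xi\le L\Delta$. Each further atom step therefore multiplies the bound by at most $L$. This proves the claim for $t=1$.

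Suppose the claim holds for some $t<T_d$. Then $LZ\Delta_t\le\delta_d$ by (7), so Theorem 3(b) applies to the next coding step. Zero coefficients of K-SVD are zero in the cloud codes. Coefficients of magnitude at least $\delta_d$ remain nonzero because $\|\hat x-x\|<\delta_d$. The other nonzero coefficients remain nonzero by P4.

The supports therefore agree, and Theorem 3(a) applies to all $K$ atom steps. The runs end the iteration $L^KZ\Delta_t=\Delta_{t+1}$-close. This completes the induction, and (7) states that $\Delta_{T_d}\le\delta_d$. ∎
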